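# Mesh-Independent Global Minimization of Randomly Tilted Programs with Structured Complementarity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study mathematical programs with a fixed number of box-constrained leader variables and arbitrarily many complementarity constraints. The implicit objective is assumed to be a difference of two Lipschitz convex functions that can be evaluated. This is verified, with constants independent of the number of followers or the mesh, for independent strongly monotone followers of bounded size, for followers whose coupling is dominated by an M-matrix, and for tracking-type control of the obstacle problem. We give a deterministic algorithm that always returns a global ε-minimizer. If a random linear term with bounded density is added to the leader's cost, the expected number of evaluations is O(log(1/ε)). The constant grows rapidly with the number of leader variables. No constraint qualification, strict complementarity, second-order condition or regularity of a free boundary is assumed. The order log(1/ε) is optimal: no method that sees only values and derivatives of the implicit objective converges superlinearly uniformly in the number of followers.

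**Key Words.** MPEC, MPCC, obstacle problem, mesh independence, global optimization, difference of convex functions, smoothed analysis, superlinear convergence.

## 1 Introduction

In a mathematical program with complementarity constraints (MPCC), a leader chooses $x$ and the followers respond with a solution $y$ of a complementarity problem. We consider

$$\begin{array}{ll}\min & f(x,y)-v^Tx\\ \text{subject to} & x\in X=[-1,1]^n,\\ & 0\le F(x,y)\ \perp\ y\ge 0.\end{array}\tag{1}$$

The vector $v\in\Re^n$ is called the *tilt*. The dimension $n$ is fixed, while the dimension $m$ of $y$ may be very large or infinite. This is the situation when a few prices act on a large population, or a few actuators act on a membrane above an obstacle. Joint constraints $g(x,y)\ge0$ are added in Section 5. We call a bound *mesh-independent* if it does not depend on $m$.

Fast local methods for MPCC work with branches of the feasible set. Piecewise sequential quadratic programming (PSQP) [15] is the basic example. Jiang and Ralph [13] proved local superlinear convergence of its quasi-Newton version, using the fact that, under a suitable constraint qualification, the branches at a solution share one Hessian of the Lagrangean. See [19] for recent results on a related method. These theorems concern a fixed problem, and their neighbourhoods can shrink to a point as $m$ grows. Iteration counts of active-set methods can grow with the mesh even for the obstacle problem itself [21]. This raises the question of what rate of convergence survives as $m\to\infty$.

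The methods we know of for very large $m$ mostly aim at stationary points. They include implicit programming [20], path-following in function space [9], and sampling methods whose complexity is polynomial in $1/\varepsilon$ [6]. Global methods search among the branches [12], and [2] gives a condition under which a stationary point of an obstacle control problem is globally optimal. Branch and bound in $x$ alone takes $O(\log(1/\varepsilon))$ evaluations if the objective has matching upper and lower growth at its minimizers [7, 17]. The implicit objective of (1) need not have this property. It can grow linearly in some directions and quadratically in others, and the directions can change with the scale.

Our main result, Theorem 5.1, applies whenever the implicit objective is a difference of two $L$-Lipschitz convex functions that can be evaluated. If $v\in[-L,L]^n$ has density at most $\sigma^{-n}$, a global $\varepsilon$-minimizer is found with an expected number of evaluations at most

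$$C_n\,(L/\sigma)^n\log(L/\varepsilon),\qquad 0<\varepsilon\le L/2,$$

where $C_n$ depends only on $n$. Only the $n$ entries of $v$ are random, and the followers may be degenerate. For three classes of complementarity constraints we show that $L$ does not depend on $m$. The theorem also appears to be new for general difference-of-convex programming [11]. Without the tilt, order $\varepsilon^{-n/2}$ evaluations are needed even for objectives with Lipschitz gradient [18].

Theorem 7.1 shows that the logarithm cannot be improved by any method that queries only the implicit objective and its derivatives. In this model the best mesh-independent rate is therefore linear, and it is attained globally. These are complexity results: our constants are large, and we make no claim of practical efficiency.

Averaging over a small perturbation of the data is the viewpoint of smoothed analysis [23], which was applied to low-rank quasi-concave minimization in [14]. Our cells are functional versions of Macbeath regions [8]. Hierarchies of such regions, and volume comparisons between a convex body and its polar, are used for polytope approximation in [1, 3]. The new step is Proposition 3.1, which shows that on average only a bounded number of cells are nearly optimal at any scale.

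Section 2 states the assumptions. Section 3 introduces and counts the cells. The algorithm is given in Section 4 and its complexity in Section 5. Section 6 treats the three classes of constraints, and Section 7 gives the lower bound.

We write $\operatorname{vol}$ for Lebesgue measure, $\mathbf 1$ for the vector of ones, and $a^\pm=\max\{\pm a,0\}$. Inequalities and absolute values of vectors and matrices are taken entrywise. The second difference of a scalar or vector function $p$ is

$$\Delta p(x,h)=p(x+h)+p(x-h)-2p(x).$$

## 2 Preliminaries

### 2.1 The implicit program

Suppose that the response $y(x)$ is unique for each $x\in X$. Put

$$\varphi(x)=f(x,y(x)),\qquad \varphi_v(x)=\varphi(x)-v^Tx,\qquad \varphi_v^*=\min_X\varphi_v .$$

A point $x\in X$ is *$\varepsilon$-optimal* if $\varphi_v(x)\le\varphi_v^*+\varepsilon$.

**Assumption 1** On $X$ we have $\varphi=\Theta-\Xi$, where $\Theta$ and $\Xi$ are convex and $L$-Lipschitz for the norm $\|\cdot\|_1$. The constant $L>0$ is known.

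An *evaluation with tolerance $\tau$* at $x\in X$ returns $\varphi(x)$ and $\Theta(x)$, each with an arbitrary error of size at most $\tau$. Sections 3–5 use no other information about $\varphi$.

**Assumption 2** The tilt $v$ is a random vector in $[-L,L]^n$ with density at most $\sigma^{-n}$.

For example, $v$ may be uniform on a cube of side $\sigma$. The assumption forces $\sigma\le2L$. The algorithm knows $v$ but does not need to know $\sigma$.

### 2.2 Removing the bounds

Let $\Pi$ be the coordinatewise projection onto $X$, and let $d(x)=\|x-\Pi x\|_1$. For $x'\in X$ we have $\|x-x'\|_1=d(x)+\|\Pi x-x'\|_1$. Hence, for $\kappa\ge L$,

$$\Theta(\Pi x)+\kappa d(x)=\min_{x'\in X}\{\Theta(x')+\kappa\|x-x'\|_1\},$$

which is convex and $\kappa$-Lipschitz on $\Re^n$. The same holds for $\Xi$. Thus

$$\theta(x)=\Theta(\Pi x)+2Ld(x)+L\|x\|_1,\qquad \chi(x)=\Xi(\Pi x)+Ld(x)+L\|x\|_1$$

are convex. The function $\theta$ is coercive and $3L$-Lipschitz, and

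$$2L\|h\|_1\le\Delta\theta(0,h)\le6L\|h\|_1.\tag{2}$$

For $v\in[-L,L]^n$ define the *gap*

$$e_v(x)=\theta(x)-\chi(x)-v^Tx-\varphi_v^*=\varphi(\Pi x)+Ld(x)-v^Tx-\varphi_v^* .$$

Since $|v^T(x-\Pi x)|\le Ld(x)$ and $\chi$ is convex,

$$e_v(x)\ge e_v(\Pi x)\ge0,\qquad \Delta e_v(x,h)\le\Delta\theta(x,h).\tag{3}$$

One evaluation at $\Pi x$ gives $\theta(x)$ and $e_v(x)+\varphi_v^*$ to the same tolerance.

### 2.3 Two facts from convex analysis

For $t>0$, the $t$-subdifferential

$$\partial_t\theta(x)=\{w:\ \theta(z)\ge\theta(x)+w^T(z-x)-t\ \text{ for all } z\}$$

is a nonempty compact convex subset of $[-3L,3L]^n$. Its support function is [10, Chapter XI]

$$\max_{w\in\partial_t\theta(x)}w^Th=\inf_{s>0}\frac{\theta(x+sh)-\theta(x)+t}{s}.\tag{4}$$

We also use Minkowski's theorem that a convex body $D\subset\Re^n$ with centroid $c$ satisfies $c-D\subset n(D-c)$ [22]. It implies

$$D-D\subset(n+1)(D-c).\tag{5}$$

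## 3 Cells of a Convex Function

For $x\in\Re^n$ and $t>0$, define the *cell*

$$K_t(x)=\{h:\ \Delta\theta(x,h)\le t\}.$$

The function $\Delta\theta(x,\cdot)$ is convex, even and coercive, and it vanishes at $0$. So $K_t(x)$ is the unit ball of a norm, denoted $\|\cdot\|_{x,t}$. The first lemma is the usual overlap property of Macbeath regions in the present setting.

**Lemma 3.1**

(i) *If $\lambda\ge1$, then $K_t(x)\subset K_{\lambda t}(x)\subset\lambda K_t(x)$.*

(ii) *If $x'-x\in\frac12K_t(x)$, then $\frac14K_t(x)\subset K_t(x')\subset4K_t(x)$.*

**Proof.** Part (i) follows from convexity of $\Delta\theta(x,\cdot)$.

For (ii), write $K=K_t(x)$ and $a=x'-x$. Subtracting an affine function changes no second difference, so we may assume $\theta\ge0$ and $\theta(x)=0$. Then $\theta\le t$ on $x+K$, and $\theta(x\pm a)\le t/2$.

If $h\in\frac12K$, then $x'\pm h\in x+K$, so $\Delta\theta(x',h)\le2t$. With (i), this gives the first inclusion.

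If $h\in K_t(x')$, then $\theta(x'+h)+\theta(x'-h)\le t+2\theta(x')\le2t$. The point $x\pm h/2$ is the midpoint of $x'\pm h$ and $x-a$. Therefore $\Delta\theta(x,h/2)\le t+\theta(x-a)\le2t$, and (i) gives $h\in4K$. □

The next lemma allows a region to be discarded on the basis of the objective value at its centre.

**Lemma 3.2** *Let $v\in[-L,L]^n$.*

(i) *If $x^*$ minimizes $\varphi_v$ on $X$ and $x^*-x\in\frac12K_t(x)$, then $e_v(x)\le t$.*

(ii) *If $h\in K_t(x)$, then $e_v(x+h)\le2e_v(x)+t$.*

**Proof.** For (i), let $h=x^*-x$ and normalize $\theta$ as in the previous proof. By (3) and $e_v(x^*)=0$,

$$e_v(x)\le\Delta e_v(x^*,h)\le\Delta\theta(x^*,h)\le\theta(x+2h)\le t.$$

For (ii), (3) gives $e_v(x+h)+e_v(x-h)\le2e_v(x)+t$ and $e_v(x-h)\ge0$. □

We now measure the nearly optimal set in units of cells, by

$$I_t(v)=\int_{\{x:\ e_v(x)\le t\}}\frac{dx}{\operatorname{vol}K_t(x)} .$$

**Proposition 3.1** *Under Assumption 1, for every $t>0$,*

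$$\int_{[-L,L]^n}I_t(v)\,dv\le\big(48(n+1)L\big)^n .$$

**Proof.** Write $D(x)=\partial_t\theta(x)$ and $W(x)=D(x)-D(x)$.

*Step 1.* Fix $x$ and a subgradient $\zeta$ of $\chi$ at $x$. If $e_v(x)\le t$, then $e_v(z)\ge e_v(x)-t$ for all $z$, so

$$\theta(z)-\theta(x)\ge\chi(z)-\chi(x)+v^T(z-x)-t\ge(v+\zeta)^T(z-x)-t .$$

Thus all tilts with $e_v(x)\le t$ lie in $D(x)-\zeta$. By Tonelli's theorem,

$$\int_{[-L,L]^n} I_t(v)\,dv\le\int_{\Re^n}\frac{\operatorname{vol}D(x)}{\operatorname{vol}K_t(x)}\,dx.\tag{6}$$

*Step 2.* We claim that

$$\max_{u\in W(x)}u^Th\le t\quad\Longrightarrow\quad h\in K_t(x).\tag{7}$$

Since $K_t(x)$ is closed, it suffices to treat strict inequality. Put $p(s)=\theta(x+sh)-\theta(x)$. By (4), applied to $h$ and $-h$, there are $r,s>0$ with

$$\frac{p(s)}s+\frac{p(-r)}r+\frac ts+\frac tr<t .$$

The first two terms have a nonnegative sum by convexity, so $r,s>1$. Convexity then gives $p(1)+p(-1)\le p(s)/s+p(-r)/r<t$, which proves (7).

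*Step 3.* Define the core of $D(x)$ as

$$M(x)=\Big\{w:\ w+\tfrac1{2n+2}W(x)\subset D(x)\Big\}\subset D(x).$$

Suppose that $D(x)$ has positive volume and centroid $c$. By (5), $M(x)$ contains $c+\frac12(D(x)-c)$. Hence, in all cases,

$$\operatorname{vol}D(x)\le2^n\operatorname{vol}M(x).\tag{8}$$

The relation $w\in M(x)$ is described by countably many inequalities between the support functions (4), so it defines a Borel set of pairs $(x,w)$.

*Step 4.* Fix $w$ and put $Z(w)=\{x:\ w\in M(x)\}$. Let $x,x'\in Z(w)$ and $u\in\frac1{2n+2}W(x)$. Then $w+u\in D(x)$ and $w\in D(x')$, so

$$\theta(x')\ge\theta(x)+(w+u)^T(x'-x)-t,\qquad \theta(x)\ge\theta(x')+w^T(x-x')-t .$$

Adding gives $u^T(x'-x)\le2t$. By (7), $x'-x\in(4n+4)K_t(x)$.

It follows that $\operatorname{vol}Z(w)\le(4n+4)^n\operatorname{vol}K_t(x)$ for every $x\in Z(w)$, and therefore

$$\int_{Z(w)}\frac{dx}{\operatorname{vol}K_t(x)}\le(4n+4)^n .$$

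The set $Z(w)$ is empty unless $w\in[-3L,3L]^n$. By (8) and Tonelli's theorem, the right side of (6) is at most $2^n(6L)^n(4n+4)^n$. □

## 4 The Algorithm and Global Convergence

The algorithm is a branch and bound method whose regions take the shape of the cells. Set

$$\gamma=8n,\qquad \delta=\frac1{256n\gamma}.$$

A nonsingular $n\times n$ matrix $B$ is a *frame* for $(x,t)$ if

$$\|h\|_{x,t}\le\|B^{-1}h\|_1\le\gamma\|h\|_{x,t}\qquad\text{for all }h.\tag{9}$$

The first inequality holds exactly when the columns of $B$ lie in $K_t(x)$. Like a quasi-Newton matrix, a frame is computed from its predecessor and from differences of evaluations. It describes $\theta$ at the current scale, however many branches the cell meets.

**Algorithm: Cell Search**

**Step 1.** Let $t_0=24n\gamma L$, $\mathcal N_0=\{(0,\,4n\gamma I)\}$ and $k=1$.

**Step 2.** Let $t=t_k=2^{-k}t_0$. All evaluations in this stage have tolerance $t/16$. For each $(x,B)\in\mathcal N_{k-1}$, form the candidates

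$$x'=x+Bu,\qquad u\in\delta\mathbb Z^n,\quad\|u\|_1\le\tfrac14 .$$

**Step 3.** Evaluate $e_v+\varphi_v^*$ at all candidates. Discard those whose computed value exceeds the smallest computed value by more than $2t$.

**Step 4.** For each surviving candidate $x'$, with parent $(x,B)$, let $T$ be the set of vectors

$$h=Bu,\qquad u\in\delta\mathbb Z^n,\quad\|u\|_1\le\gamma,$$

for which the computed value of $\Delta\theta(x',h)$ is at most $3t/4$. Choose a matrix $B'$ with columns in $T$ that maximizes $|\det B'|$.

**Step 5.** Start with $\mathcal N_k$ empty, and consider the pairs $(x',B')$ in any order. Add a pair unless some $(x'',B'')$ already in $\mathcal N_k$ satisfies

$$\|(B'')^{-1}(x'-x'')\|_1\le\frac1{8\gamma}.$$

**Step 6.** If $4t_k\le\varepsilon$, return $\Pi x$ for any $(x,B)\in\mathcal N_k$. Otherwise increase $k$ by one and go to Step 2.

The choice in Step 4 is the standard construction of a barycentric spanner [4].

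**Proposition 4.1** *Let Assumption 1 hold, let $v\in[-L,L]^n$ be arbitrary, and let $x^*$ minimize $\varphi_v$ on $X$.*

(i) *For $k\ge0$ and $(x,B)\in\mathcal N_k$, the matrix $B$ is a frame for $(x,t_k)$.*

(ii) *For $k\ge0$, some $(x,B)\in\mathcal N_k$ satisfies $\|x^*-x\|_{x,t_k}\le1/(4\gamma)$.*

(iii) *For $k\ge1$, every $(x,B)\in\mathcal N_k$ satisfies $e_v(x)\le4t_k$.*

*For $0<\varepsilon\le L/2$, the algorithm returns an $\varepsilon$-optimal point after $\lceil\log_2(768n^2L/\varepsilon)\rceil$ stages.*

**Proof.** By (2), the columns of $B=4n\gamma I$ lie in $K_{t_0}(0)$, and $\|B^{-1}h\|_1\le3$ on that cell. Also $\|B^{-1}x^*\|_1\le1/(4\gamma)$. This proves (i) and (ii) for $k=0$. Assume them for $k-1$, and write $t=t_k$.

Let $x'$ be a candidate with parent $(x,B)$. Put $K=K_{2t}(x)$ and $K'=K_t(x')$. Since $x'-x\in\frac14K$, Lemma 3.1 gives

$$\tfrac18K\subset K'\subset4K.\tag{10}$$

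For $u\in\Re^n$, let $\hat u$ be obtained by rounding each coordinate towards zero to a multiple of $\delta$. Then $\|\hat u\|_1\le\|u\|_1$, and (9) and (10) give

$$\|B(u-\hat u)\|_{x',t}\le8n\delta=\frac1{32\gamma}.\tag{11}$$

(i) A computed second difference has error at most $t/4$. So $T\subset K'$, and $T$ contains every tested vector that lies in $\frac12K'$.

Let $Bu\in\frac14K'$. By (9) and (10), $\|u\|_1\le\gamma$, so $B\hat u$ is tested. By (11) it lies in $\frac38K'$, and hence in $T$. Thus $\frac14K'\subset T+\frac18K'$. Comparing support functions gives $\frac18K'\subset\operatorname{conv}T$.

In particular, $B'$ is nonsingular. By maximality and Cramer's rule, $\|(B')^{-1}h\|_\infty\le1$ for $h\in T$. Therefore $\|(B')^{-1}h\|_1\le8n=\gamma$ on $K'$, and $B'$ is a frame.

(iii) Take the pair $(x,B)\in\mathcal N_{k-1}$ provided by (ii), and let $u=B^{-1}(x^*-x)$. Then $\|u\|_1\le\frac14$, so $\bar x=x+B\hat u$ is a candidate. By (11),

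$$\|x^*-\bar x\|_{\bar x,t}\le\frac1{32\gamma}.\tag{12}$$

Lemma 3.2(i) gives $e_v(\bar x)\le t$. All gaps are nonnegative and all errors are at most $t/16$. So $\bar x$ survives Step 3, and every survivor has gap at most $t+2t+t/8\le4t$.

(ii) If $\bar x$ is retained in Step 5, use (12). Otherwise a retained point $x''$ satisfies $\|\bar x-x''\|_{x'',t}\le1/(8\gamma)$. By Lemma 3.1(ii) and (12),

$$\|x^*-x''\|_{x'',t}\le\frac1{8\gamma}+\frac4{32\gamma}=\frac1{4\gamma}.$$

This completes the induction. The last assertion follows from (iii), (3) and $4t_0=768n^2L$. □

## 5 Mesh-Independent Complexity

The output is correct for every tilt in $[-L,L]^n$. Randomness enters only in bounding the work.

**Theorem 5.1** *Let Assumptions 1 and 2 hold. There is a constant $C_n=(2n)^{O(n)}$ such that each stage of Cell Search uses at most $C_n(L/\sigma)^n$ evaluations in expectation. For $0<\varepsilon\le L/2$, the algorithm therefore finds a global $\varepsilon$-minimizer with an expected number of evaluations at most*

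$$C_n\,(L/\sigma)^n\,\big\lceil\log_2(768n^2L/\varepsilon)\big\rceil .$$

**Proof.** Fix $k\ge1$, and let $t=t_k$ and $\eta=1/(136\gamma^2)$. We first show that the sets $x+\eta K_t(x)$, for $(x,B)\in\mathcal N_k$, are pairwise disjoint.

Suppose that the sets for $x''$ and a later retained point $x'$ have a point $z$ in common. Applying Lemma 3.1(ii) twice, through $z$, gives $\|\cdot\|_{x'',t}\le16\|\cdot\|_{x',t}$. Hence $\|x'-x''\|_{x'',t}\le17\eta$, and by (9),

$$\|(B'')^{-1}(x'-x'')\|_1\le17\gamma\eta=\frac1{8\gamma}.$$

This contradicts Step 5.

Now let $(x,B)\in\mathcal N_k$ and $z\in x+\eta K_t(x)$. Proposition 4.1(iii) and Lemma 3.2(ii) give $e_v(z)\le9t$. Lemma 3.1 gives $K_{9t}(z)\subset36K_t(x)$. Each of the disjoint sets thus contributes at least $(\eta/36)^n$ to $I_{9t}(v)$. Whatever the evaluation errors,

$$|\mathcal N_k|\le(36/\eta)^n\,I_{9t}(v).$$

By Proposition 3.1 and Assumption 2,

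$$\mathbb E|\mathcal N_k|\le(36/\eta)^n\big(48(n+1)L/\sigma\big)^n .$$

The same bound holds for $|\mathcal N_0|=1$, because $\sigma\le2L$.

The grids in Steps 2 and 4 each have at most $(2\gamma/\delta+1)^n$ points. So each member of $\mathcal N_{k-1}$ causes $(2n)^{O(n)}$ evaluations in stage $k$. The result follows from Proposition 4.1. □

For fixed $n$, the remaining arithmetic in a stage is at most quadratic in the number of evaluations in that stage.

Early stages need only crude evaluations, so they can use coarse meshes. This removes the logarithm.

**Corollary 5.1** *Suppose, in addition, that an evaluation with tolerance $\tau\le t_0$ costs at most $c\tau^{-p}$, where $p>0$. Then the expected total cost of the evaluations is at most $C_{n,p}(L/\sigma)^n\,c\,\varepsilon^{-p}$, where $C_{n,p}$ depends only on $n$ and $p$.*

**Proof.** The tolerance is halved at each stage and exceeds $\varepsilon/128$ at the last one. Sum the geometric series. □

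Thus the cost bound for global optimization is a constant multiple of the cost bound for one evaluation at the final accuracy. The returned points converge as well.

**Corollary 5.2** *Let Assumption 1 hold, and let $v$ be uniform on a coordinate cube of side $\sigma$ in $[-L,L]^n$. Then the returned point $x$ and any minimizer $x^*$ satisfy $\mathbb E\|x-x^*\|_1\le4n\sqrt{\varepsilon/\sigma}$.*

**Proof.** The function $U(v)=\max_{x\in X}\{v^Tx-\varphi(x)\}$ is convex, with partial slopes in $[-1,1]$. Let $e^i$ be the $i$th unit vector and $s>0$. Every $\varepsilon$-optimal $x$ satisfies $U(v\pm se^i)\ge U(v)-\varepsilon\pm sx_i$. Hence

$$s|x_i-x_i^*|\le\Delta U(v,se^i)+2\varepsilon .$$

The integral of $\Delta U(v,se^i)$ over $v_i\in\Re$ is $s^2$ times the total increase of the slope, so it is at most $2s^2$. Thus $\mathbb E|x_i-x_i^*|\le2s/\sigma+2\varepsilon/s$. Take $s=\sqrt{\varepsilon\sigma}$. □

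We next add finitely many constraints $g(x,y)\ge0$ to (1). Put $\Gamma(x)=\max_i\{-g_i(x,y(x))\}$. If each $-g_i(x,y(x))$ has a decomposition $\Theta_i-\Xi_i$ as in Assumption 1, then so does $\Gamma$, with a larger constant, because

$$\Gamma=\max_i\Big\{\Theta_i+\sum_{j\ne i}\Xi_j\Big\}-\sum_j\Xi_j .$$

A small random relaxation of the constraints takes the place of a constraint qualification.

**Corollary 5.3** *Let $\varphi$ and $\Gamma$ satisfy Assumption 1, let Assumption 2 hold, and suppose that $\Gamma\le0$ somewhere on $X$. Let $\beta$ be uniform on $[0,\sigma]$ and independent of $v$, and put*

$$V(\beta)=\min\{\varphi_v(x):\ x\in X,\ \Gamma(x)\le\beta\}.$$

*Given $\vartheta\in(0,1)$, let $\rho=12nL/(\sigma\vartheta)$ and apply Cell Search to $\varphi+2\rho(\Gamma-\beta)^+$. Then the bound of Theorem 5.1 holds with $(1+2\rho)L$ in place of $L$. With probability at least $1-\vartheta$, the output satisfies*

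$$\varphi_v(x)\le V(\beta)+\varepsilon,\qquad\Gamma(x)\le\beta+\varepsilon/\rho .$$

**Proof.** If $\Gamma=\Theta_\Gamma-\Xi_\Gamma$, then $(\Gamma-\beta)^+=\max\{\Theta_\Gamma-\beta,\Xi_\Gamma\}-\Xi_\Gamma$. So Theorem 5.1 applies for each fixed $\beta$.

Now fix $v$. The function $V$ is nonincreasing on $[0,\infty)$, and its total decrease is at most $\max_X\varphi_v-\min_X\varphi_v\le6nL$. The one-dimensional maximal inequality says that, for a finite measure $\nu$, the points lying in some interval $J$ with $\nu(J)>\rho\operatorname{vol}J$ have Lebesgue measure at most $2\nu(\Re)/\rho$. Apply it to $\nu=-dV$. Outside a set of $\beta$ of measure at most $\sigma\vartheta$, we obtain $V(\beta+s)\ge V(\beta)-\rho s$ for all $s>0$.

For such $\beta$,

$$\varphi_v+2\rho(\Gamma-\beta)^+\ge V(\beta)+\rho(\Gamma-\beta)^+\quad\text{on }X,$$

and the minimum of the left side is $V(\beta)$. Both conclusions follow. □

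## 6 Three Classes of Complementarity Constraints

We now verify Assumption 1, with an explicit $\Theta$ in each case. We use the fact that a continuous function with nonnegative second differences is convex.

### 6.1 Independent followers

Let $(\Omega,P)$ be any probability space. Follower $\omega$ has a variable in $\Re^q$, and

$$0\le F(x,y(x,\omega),\omega)\perp y(x,\omega)\ge0,\qquad\varphi(x)=\int_\Omega f(x,y(x,\omega),\omega)\,dP(\omega).$$

This covers finite populations of any size and a continuum of followers or scenarios.

**Assumption 3** The functions $F$ and $f$ are measurable in $\omega$ and $C^2$ in $(x,y)$. There are positive constants $\mu,R,\Lambda$ such that, for all $x\in X$ and $\omega\in\Omega$, in Euclidean norms:

- $F(x,\cdot,\omega)$ is strongly monotone on $\Re^q$ with modulus $\mu$, and $\|F(x,0,\omega)\|\le\mu R$;
- $f$, and the first and second derivatives of $F$ and $f$, are bounded by $\Lambda$ for $\|y\|\le R$.

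The following is a version of the mixing lemma of Veselý and Zajíček [24]. It is proved in the Appendix.

**Lemma 6.1** *Let $p_1,\dots,p_N$ be $C^2$ functions whose Hessians have norm at most $\Lambda'$ on $X$. Let $p$ be continuous on $X$, with $p(x)\in\{p_1(x),\dots,p_N(x)\}$ for all $x$. Define*

$$Q(x)=\sum_{i<j}|p_i(x)-p_j(x)|+\tfrac12N^2\Lambda'\|x\|_2^2 .$$

*Then $Q$ and $Q-p$ are convex on $X$.*

**Proposition 6.1** *Under Assumption 3, Assumption 1 holds with $L$ depending only on $n,q,\mu$ and $\Lambda$.*

**Proof.** For $S\subset\{1,\dots,q\}$, strong monotonicity gives a unique solution $y^S(x,\omega)$ of the branch equations

$$F_i(x,y,\omega)=0\quad(i\in S),\qquad y_i=0\quad(i\notin S).$$

It satisfies $\mu\|y^S\|^2\le-(y^S)^TF(x,0,\omega)$, so $\|y^S\|\le R$. The relevant block of the Jacobian has an inverse of norm at most $1/\mu$. By the implicit function theorem, the functions $p_S=f(\cdot,y^S(\cdot,\omega),\omega)$ have first and second derivatives bounded by some $\Lambda'=\Lambda'(n,q,\mu,\Lambda)$.

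By strong monotonicity, the response $y(x,\omega)$ exists, is unique, and is continuous in $x$. At every point it equals one of the $y^S$. Lemma 6.1, with $N=2^q$, gives a function $Q_\omega$ such that $Q_\omega$ and $Q_\omega-f(\cdot,y(\cdot,\omega),\omega)$ are convex. Both are bounded and Lipschitz, with constants depending only on $n,q,\mu,\Lambda$. Take $\Theta=\int Q_\omega\,dP$. □

An evaluation requires $2^q$ small systems to be solved per follower. For fixed $q$, its cost is proportional to the number of followers.

### 6.2 Coupled followers

Now let $y\in\Re^m$ and $F(x,y)=Ay+G(x,y)$. Here $A$ is a nonsingular M-matrix, meaning that its off-diagonal entries are nonpositive and $A^{-1}\ge0$.

**Assumption 4** The functions $G$ and $f$ are $C^2$. For some $\Lambda\ge1$, with all norms induced by maximum norms:

- $\|A^{-1}\|\le\Lambda$;
- on $X\times\Re^m_+$, the first and second derivatives of $G$ have norm at most $\Lambda$, and
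$$\partial F_i/\partial y_i\ge A_{ii},\qquad|\partial F_i/\partial y_j|\le-A_{ij}\quad(j\ne i);$$
- on a convex set containing the feasible set of (1), the first and second derivatives of $f$ have norm at most $\Lambda$, and $|\partial f/\partial y_i|\le\Lambda/m$.

No bound on $\|A\|$ is required. So $A$ may be the finite-difference matrix of the negative Dirichlet Laplacian on a fixed bounded domain, with any mesh size.

Another example is $F=My+r(x)$ with $r$ uniformly smooth, where $M$ has unit diagonal and absolute off-diagonal row sums at most a fixed number below one. The interactions may have either sign. In this case $A$ is the comparison matrix, with $A_{ii}=1$ and $A_{ij}=-|M_{ij}|$. For affine $F$, the convexity obtained below is related to the least-element theory of hidden Z-matrices [5].

**Proposition 6.2** *Under Assumption 4, the response $y(x)$ exists and is unique. Let $b=(\Lambda/m)\mathbf 1$ and $p=A^{-T}b$. Then Assumption 1 holds with*

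$$\Theta(x)=p^TF(x,y(x))+\Lambda^7\|x\|_2^2$$

*and with $L$ depending only on $n$ and $\Lambda$.*

**Proof.** For small $\tau>0$ we have $|I-\tau F'_y|\le I-\tau A$. The positive vector $a=A^{-1}\mathbf 1$ satisfies $(I-\tau A)a\le(1-\tau/\Lambda)a$. So $y\mapsto(y-\tau F(x,y))^+$ is a contraction of $\Re^m_+$ in the maximum norm weighted by $a$. Its unique fixed point is $y(x)$.

Comparing the fixed point equations at $x$ and $x'$ gives $A|y(x)-y(x')|\le\Lambda\|x-x'\|_\infty\mathbf 1$. Hence

$$\|y(x)-y(x')\|_\infty\le\Lambda^2\|x-x'\|_\infty .\tag{13}$$

Let $s(x)=F(x,y(x))$. Fix $x$ and $h$ with $x\pm h\in X$, and omit the arguments $(x,h)$ of second differences. Taylor's formula at $(x,y(x))$, together with (13), gives

$$\|\Delta s-F_y'\Delta y\|_\infty\le\Lambda^5\|h\|_\infty^2,\qquad|\Delta\varphi|\le b^T|\Delta y|+\Lambda^5\|h\|_\infty^2 .\tag{14}$$

For each $i$, complementarity leaves two cases.

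- If $y_i(x)=0$, then $\Delta y_i\ge0$, and so $(A|\Delta y|)_i\le(F'_y\Delta y)_i$.
- If $s_i(x)=0$, then $\Delta s_i\ge0$, and we use $(A|\Delta y|)_i\le|(F'_y\Delta y)_i|$.

With the first estimate in (14), both cases give

$$A|\Delta y|\le\Delta s+\Lambda^5\|h\|_\infty^2\mathbf 1 .$$

Multiply by $p^T\ge0$, noting that $p^TA=b^T$ and $p^T\mathbf 1\le\Lambda^2$. The second estimate in (14) then yields

$$|\Delta\varphi|\le p^T\Delta s+2\Lambda^7\|h\|_\infty^2\le\Delta\Theta .$$

So $\Theta$ and $\Theta-\varphi$ are convex. Their Lipschitz bounds follow from (13) and the identity $p^Ts(x)=b^Ty(x)+p^TG(x,y(x))$. □

Once $p$ has been computed, an evaluation requires one solution of the complementarity problem.

### 6.3 The obstacle problem

Let $\Omega$ be a bounded open set in a Euclidean space, and let $\psi,y_d,\ell_0,\dots,\ell_n\in L^2(\Omega)$. Assume that $\mathcal K=\{u\in H_0^1(\Omega):u\ge\psi\}$ is nonempty. Put $\ell(x)=\ell_0+\sum_ix_i\ell_i$, and let $y(x)\in\mathcal K$ solve

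$$\int_\Omega\nabla y\cdot\nabla(u-y)\ge\int_\Omega\ell(x)(u-y)\qquad\text{for all }u\in\mathcal K.\tag{15}$$

For $\alpha\ge0$, consider the tracking objective

$$\varphi(x)=\tfrac12\|y(x)-y_d\|_{L^2}^2+\tfrac\alpha2\|x\|_2^2 .$$

**Proposition 6.3** *For this problem, Assumption 1 holds with*

$$\Xi(x)=\int_\Omega(y_d-\psi)^+\,(y(x)-\psi),\qquad\Theta=\varphi+\Xi .$$

**Proof.** The map $x\mapsto y(x)$ is Lipschitz into $L^2$ by (15) and Poincaré's inequality. So $\Theta$ and $\Xi$ are Lipschitz on $X$.

This map is also pointwise convex, as is well known [16]. To check it, put $\bar y=\frac12(y(x+h)+y(x-h))$ and $w=(y(x)-\bar y)^+$. Test (15) at $x$ with $y(x)-w=\min\{y(x),\bar y\}$, and at $x\pm h$ with $y(x\pm h)+w$. This gives

$$\int_\Omega\nabla y(x)\cdot\nabla w\le\int_\Omega\ell(x)w\le\int_\Omega\nabla\bar y\cdot\nabla w .$$

Hence $\int|\nabla w|^2\le0$ and $w=0$.

Thus $z(x)=y(x)-\psi$ is nonnegative and pointwise convex. It follows that $\Xi$ is convex, and so is

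$$\Theta(x)=\tfrac12\|z(x)\|_{L^2}^2+\int_\Omega(y_d-\psi)^-z(x)+\tfrac12\|y_d-\psi\|_{L^2}^2+\tfrac\alpha2\|x\|_2^2 .\qquad\square$$

Nothing is assumed about the contact set. In particular, strict complementarity may fail on a set of positive measure.

## 7 Limits of Superlinear Convergence

A simple family with linear complementarity constraints shows that the order in Theorem 5.1 is sharp. Let $n=1$, choose distinct thresholds $c_1,\dots,c_m\in(-1,1)$, and consider

$$\begin{array}{ll}\min & \dfrac1m\displaystyle\sum_{i=1}^my_i-vx\\ \text{subject to} & -1\le x\le1,\\ & 0\le y_i-x+c_i\ \perp\ y_i\ge0,\quad i=1,\dots,m.\end{array}\tag{16}$$

Here $\varphi(x)=\frac1m\sum_i(x-c_i)^+$. Assumption 1 holds with $\Theta=\varphi$ and $L=1$, and Assumptions 3 and 4 hold with absolute constants. We take $v$ uniform on $[0,1]$.

A *local query* at $x\in X$ returns the value and the one-sided derivatives of $\varphi$ at $x$. These determine $\varphi$ near $x$. Any Newton, quasi-Newton or bundle method applied to the implicit objective uses only local queries.

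**Theorem 7.1** *Let $J\ge1$ be an integer, $m=2^J$ and $0<\varepsilon\le16^{-J}/8$. Consider any method, possibly randomized, that knows $m$ and $v$ and learns about the thresholds only through at most $N$ local queries. There are thresholds for which its output is $\varepsilon$-optimal for (16) with probability at most*

$$\frac14+\frac{2(N+1)}J .$$

The proof, given in the Appendix, adapts the nested-interval argument of [18] to a random tilt.

Take $J=\lfloor\log_{16}(1/(8\varepsilon))\rfloor$. Success with probability above one half then requires $N>J/8-1$. So any bound valid for all $m$ has order at least $\log(1/\varepsilon)$, whereas a mesh-independent superlinear rate would give $o(\log(1/\varepsilon))$.

**Remark 7.1** Theorem 7.1 does not cover methods that inspect the followers individually, and we do not claim a general lower bound for them. PSQP is such a method, but it is slow on (16) for a different reason. The constraints are affine, so each iterate lies in a branch containing the previous feasible iterate. In the variable $x$, a branch is an interval between consecutive thresholds or bounds. Started at $x=-1$, $y=0$, the PSQP iteration of [13] therefore needs at least $\lceil mv\rceil$ steps to reach the solution, for almost every $v$, whatever matrices and branches it chooses.

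## 8 Appendix: Proofs of Lemma 6.1 and Theorem 7.1

**Proof of Lemma 6.1:** Each function $|p_i-p_j|+\Lambda'\|x\|_2^2$ is a maximum of two convex functions. Hence $Q$ is convex.

Restrict all functions to a segment in $X$, parametrized by arc length. Then

$$|\Delta p_i(s,h)|\le\Lambda'h^2,\qquad\Delta|p_i-p_j|(s,h)\ge-2\Lambda'h^2 .$$

Fix an interior point $s$. There are indices $i,j$ and a sequence $h\downarrow0$ along which $p(s+h)=p_i(s+h)$ and $p(s-h)=p_j(s-h)$. By continuity, $p(s)=p_i(s)=p_j(s)$. Along this sequence,

$$\Delta p(s,h)=\Delta p_i(s,h)+(p_j-p_i)(s-h)\le\Lambda'h^2+\Delta|p_i-p_j|(s,h).$$

The last term is zero if $i=j$, and otherwise it is one of the terms of $\Delta Q(s,h)$. Therefore

$$\Delta(Q-p)(s,h)\ge\big(N^2-N(N-1)-1\big)\Lambda'h^2\ge0$$

along the sequence.

Suppose that $Q-p$ were not convex on the segment. After adding a suitable affine function and a small positive multiple of $s^2$, it would have an interior local maximum. All small second differences at that point would be nonpositive. But the last inequality and the added quadratic make some of them positive, a contradiction. □

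**Proof of Theorem 7.1:** We choose the thresholds at random and bound the average probability of success.

*Construction.* For each binary word $s$ of length $k<J$, let $a_s$ be independent and uniform on $\{1,2\}$. Starting from $c_\emptyset=0$, define

$$c_{s0}=c_s-\tfrac13a_s8^{-k},\qquad c_{s1}=c_s+\tfrac13a_s8^{-k}.$$

For a word $s$ of length $k\le J$, let $E_s=[c_s-8^{-k},\,c_s+8^{-k}]$. Given $c_s$, the four possible intervals of its children are pairwise disjoint and lie in the interior of $E_s$.

The thresholds are the numbers $c_s$ for the words of length $J$. They increase in lexicographic order.

The thresholds descending from a word $s$ of length $k$ lie in $E_s$ and have mean $c_s$. Their total contribution to $\varphi$ is therefore

$$2^{-k}(x-c_s)^+\qquad\text{for }x\notin E_s.\tag{17}$$

*The hidden path.* For $v\in((j-1)/m,\,j/m)$, the unique minimizer is the $j$th threshold. Its word depends on $v$ alone. Let $s_0,\dots,s_J$ be the prefixes of this word.

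Condition on $v$, on the random choices of the method, and on all $a_s$ other than the digits $b_k=a_{s_k}$, $0\le k<J$. These digits remain independent and uniform. The interval $E_{s_k}$ is determined by $b_0,\dots,b_{k-1}$. By (17), so is the restriction of $\varphi$ to the complement of $E_{s_k}$.

*Information per query.* Answer a query at $x$ as follows. Let $k$ be the number of digits disclosed so far. While $k<J$ and $x\in E_{s_k}$, disclose $b_k$ and increase $k$ by one. When this process stops, the disclosed digits determine $\varphi$ near $x$, so they determine the answer to the query.

The undisclosed digits remain independent and uniform. The two possible positions of $E_{s_{k+1}}$ are disjoint, so each disclosure ends the process with conditional probability at least $\frac12$. A query thus discloses at most two digits in expectation.

Treat the output as one more query. If it lies in $E_{s_J}$, then all $J$ digits are disclosed. By Markov's inequality, this has probability at most $2(N+1)/J$.

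*Conclusion.* With probability $\frac34$, the tilt is at distance at least $1/(8m)$ from every multiple of $1/m$. In that case both one-sided slopes of $\varphi_v$ at its minimizer have size at least $1/(8m)$. By convexity, every $x\notin E_{s_J}$ then satisfies

$$\varphi_v(x)-\varphi_v^*>\frac{8^{-J}}{8m}=\frac{16^{-J}}8\ge\varepsilon .$$

So the probability of success, averaged over the thresholds, is at most $\frac14+2(N+1)/J$. The same bound must hold for at least one choice of thresholds. □
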